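# Universal community detection in sparse exchangeable network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm, with the adjacency matrix and the number of communities as its only inputs, that attains the optimal misclustering exponent on a nonparametric class of sparse exchangeable network models. The algorithm is not told the latent space, the link function or the latent distributions, which may overlap. Its exponent nevertheless equals that of the best estimator that knows all three. Besides regularity assumptions, the result needs a connectivity condition on the communities, and we prove that no algorithm can dispense with it.

## 1 Introduction

The goal of community detection is to recover a partition of the nodes of a network from its adjacency matrix $A$. For stochastic blockmodels, the smallest achievable misclustering proportion is known up to the exact constant in its exponent, and so is the threshold for exact recovery [1, 2, 13, 24, 25]. Sharp rates are also known for degree-corrected and popularity adjusted blockmodels [8, 14]. The procedures that reach these limits are built for the model at hand, typically from its likelihood.

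Gao, Ma and Yuan [15] carried this theory beyond blockmodels. They studied the latent eigenmodel [19]
$$\operatorname{logit}\mathbb P(A_{ij}=1\mid\alpha,z)=\alpha_i+\alpha_j+z_i^\top Hz_j \tag{1}$$
with two balanced communities whose latent positions follow $N(\pm\mu,\tau^2I)$. They bounded the error of spectral clustering followed by edge counting, and gave a matching lower bound when $\mu$ is an eigenvector of $H$. Since that algorithm was designed for blockmodels, they suggested that it might be universal, to some degree, over exchangeable network models.

Their suggestion raises a basic question: *can one algorithm be optimal across exchangeable models without being told which one generated the data?* Sending each node to the community it connects to most frequently will not do. The optimality of that rule rests on a mirror symmetry, and in a core–periphery blockmodel it sends almost every node to the core. There is also reason to doubt that any algorithm will do. Mistakes occur at rare nodes with atypical positions or atypical edges. The optimal decision boundary therefore depends on the far tails of the latent distributions, and on the link function at positions that almost no node occupies.

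### 1.1 Main contributions

We show that the answer is yes, and we determine when. Let node $i$ have a latent type $x_i\sim F_n$, which includes its label $c(x_i)\in[k]$. Let nodes connect with probability about $(\Delta/n)W(x_i,x_j)$, where $1\ll\Delta\lesssim\log n$. Suppose that $F_n$ converges to $F$, and that types near $x$ have frequency about $e^{-\Delta J(x)}$.

On the statistical side, we prove that every estimator misclusters a proportion at least $e^{-(E_*+o(1))\Delta}$ of the nodes, as long as $E_*<\lim(\log n)/\Delta$. Here
$$E_*=\inf_{c(x)\ne c(y)}\ \max_{0\le t\le1}\Big\{tJ(x)+(1-t)J(y)+\int\phi_t\big(W(x,s),W(y,s)\big)F(ds)\Big\},$$
and $\phi_t(\alpha,\beta)=t\alpha+(1-t)\beta-\alpha^t\beta^{1-t}$. No symmetry, balance, assortativity, low rank or Gaussianity is assumed.

On the algorithmic side, our main result is that one model-free procedure attains this rate whenever the communities are *cohesive*. This is a connectivity condition which holds, for example, for all log-concave latent distributions. If it fails, the same network distribution admits a second and almost equally well separated labelling, and no estimator attains the rate on both. Identifiability is thus the only obstacle to universality. As a consequence we get an oracle inequality: the error of our procedure is at most $e^{o(\Delta)}(\text{Bayes risk}+1/n)$, uniformly over a nonparametric class of models.

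The reason is that the tails never have to be extrapolated. If the optimal error is well above $1/n$, then many nodes lie near the optimal boundary, and the boundary is visible as a valley in the histogram of edge counts. If the optimal error is well below $1/n$, the valley is empty.

### 1.2 Relation to prior work

The closest work is [15]. The two parts of $E_*$ correspond to its latent space term and its network term. When there are $k$ types and $J=0$, $E_*$ is the Chernoff–Hellinger divergence of Abbe and Sandon [1], from whom we also take edge splitting and the use of edge count vectors. Chernoff information plays the same role for mixtures of independent observations [7]. The algorithms in [2, 21, 24] adapt to the unknown parameters of a blockmodel. We adapt to an unknown model.

For hidden geometry, Avrachenkov, Sibemberg and Van Werde [4] apply density-based clustering to a spectral embedding. They obtain a vanishing error at superlogarithmic degrees, given the approximate location of an informative eigenvalue. The papers [10, 20] study high-dimensional Gaussian mixture block models, which are outside our setting. Sharp thresholds with *observed* positions appear in [16].

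Defining clusters by density level sets goes back to Hartigan [18]; see [5] for rates and [9] for a graphon analogue. Looking for the lowest level at which a level set splits is the approach of Steinwart [23]. Our initialization computes a Frieze–Kannan partition [12] by the Alon–Naor algorithm [3], and the relation of such partitions to the geometry of a graphon is studied in [22]. What is new here is that these tools yield the exact oracle exponent, together with the characterization of when this is possible.

**Notation.** We write $a=b\pm\delta$ for $|a-b|\le\delta$, and $a=e^{\pm\delta}b$ for $e^{-\delta}b\le a\le e^\delta b$. An event holds *whp* if its probability tends to one. For a matrix $Y$, let $\|Y\|_{\infty\to1}=\max_{u,v\in\{\pm1\}^n}u^\top Yv$. For vectors $g\ge0$ and $\lambda>0$, let
$$\mathrm{KL}(g\|\lambda)=\sum_l\{g_l\log(g_l/\lambda_l)-g_l+\lambda_l\}.$$
Floors of vectors are taken coordinatewise.

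## 2 Method

The method has two stages. The number of communities $k\ge2$ is fixed and known.

**Initialization.** The first stage uses a small share of the data to divide the nodes into many cells, and then counts the remaining edges from each node to each cell. It makes no attempt to find the communities. We use the following result of [3]: for an absolute constant $c_0>0$, a deterministic polynomial-time algorithm finds, for any matrix $Y$, sign vectors with $u^\top Yv\ge c_0\|Y\|_{\infty\to1}$.

> **Algorithm 1: Count vectors**
>
> 1. Let $\bar d$ be the average degree, $R=\lceil\log_{100}(2+\bar d)\rceil$ and $\eta=10^{-R}$.
> 2. Declare each pair of nodes a *pilot pair* independently with probability $\eta$. Let $A'$ equal $A$ on pilot pairs and zero elsewhere.
> 3. Start with the single cell $[n]$ and repeat the following $R$ times. Let $\Pi$ be the orthogonal projection onto vectors that are constant on cells. Compute $u,v$ as above for $Y=A'-\Pi A'\Pi$. Split each cell according to the value of $(u_i,v_i)$.
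> 4. Merge all cells with fewer than $5^{-R}n$ nodes into a largest cell. Call the resulting cells $C_1,\dots,C_m$.
> 5. Output the vectors $N_i$ with entries $N_{il}=\sum_{j\in C_l}(A_{ij}-A'_{ij})$.

**Splitting.** The second stage discards the rarest count vectors until the rest fall into $k$ large groups. For integers $1\le h\le n$ and $m\le r\le n$, define a graph $\mathcal G_{h,r}$. Its vertices are the nodes whose count vector occurs at least $h$ times among $N_1,\dots,N_n$. Two vertices are adjacent if $\|N_i-N_j\|_1\le r$.

> **Algorithm 2: Splitting the histogram**
>
> 1. Call a component *large* if it has at least $n/R$ nodes. Call $(h,r)$ *feasible* if $\mathcal G_{h,r}$ has at least $k$ large components.
> 2. Among feasible pairs, take the smallest $h$ and then the largest $r$. Call this pair $(\hat h,\hat r)$.
> 3. Give labels $1,\dots,k$ to the $k$ largest components of $\mathcal G_{\hat h,\hat r}$. Label the other nodes arbitrarily, and likewise all nodes if no pair is feasible. Output the labels $\hat\sigma$.

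Both stages run in polynomial time.

## 3 Theoretical results

### 3.1 A decision-theoretic framework

Let $(\mathcal X,d)$ be a complete separable metric space of types, with a continuous label map $c:\mathcal X\to[k]$. Continuity is no restriction, because a type can be taken to be a pair (label, position). In particular, the position distributions of different communities may overlap. The network is generated by
$$x_1,\dots,x_n\overset{iid}\sim F_n,\qquad A_{ij}=A_{ji}\mid x\ \overset{ind}\sim\ \mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\frac\Delta nW_n(x_i,x_j) \tag{2}$$
for $i<j$, with $A_{ii}=0$ and $W_n$ symmetric. Throughout,
$$\Delta=\Delta_n\to\infty,\qquad L:=\lim_n\frac{\log n}{\Delta}\in(0,\infty].$$
Thus an error $e^{-u\Delta}$ amounts to many nodes if $u<L$, and to less than one node if $u>L$. The labels are $\sigma_i=c(x_i)$, and the loss is
$$\ell(\sigma,\hat\sigma)=\min_{\pi}\frac1n\sum_{i=1}^n\mathbf 1\{\hat\sigma_i\ne\pi(\sigma_i)\},$$
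where $\pi$ runs over the permutations of $[k]$.

### 3.2 Assumptions on model parameters

**Assumption 3.1.** $F_n$ converges weakly to a law $F$ with $F(c=a)>0$ for every $a\in[k]$. There is a function $J:\mathcal X\to[0,\infty]$ with compact sublevel sets such that, for open $O$ and closed $D$,
$$\liminf_n\Delta^{-1}\log F_n(O)\ge-\inf_OJ,\qquad\limsup_n\Delta^{-1}\log F_n(D)\le-\inf_DJ.$$

This is a large deviation principle. It implies that $\operatorname{supp}F$ is a compact subset of $\{J=0\}$. On a compact space, every sequence of laws has a subsequence that converges and satisfies such a principle [6, Section 4.1].

**Assumption 3.2.** There is a continuous $W>0$ such that $W_n(x_n,y_n)\to W(x,y)$ whenever $(x_n,y_n)\to(x,y)$. Moreover, $W_n(x,y)\le w(x)w(y)$ for a continuous $w>0$ with $\limsup_n\int w^2\,dF_n<\infty$.

**Assumption 3.3.** If $y,y'\in\operatorname{supp}F$ and $W(\cdot,y)=W(\cdot,y')$ on $\operatorname{supp}F$, then $W(\cdot,y)=W(\cdot,y')$ on $\{J<\infty\}$.

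In words, two typical types that look alike to all typical nodes also look alike to rare nodes. This is automatic when $W$ is a positive semidefinite kernel. In that case the hypothesis gives $W(y,y)-2W(y,y')+W(y',y')=0$, so $y$ and $y'$ have the same feature vector.

### 3.3 A closely related testing problem

Suppose we observe independent Poisson counts whose mean vector is $\Delta\lambda$ or $\Delta\lambda'$, with prior weights $e^{-\Delta\kappa}$ and $e^{-\Delta\kappa'}$. The first hypothesis and the outcome $\Delta g$ have joint weight about $e^{-\Delta[\kappa+\mathrm{KL}(g\|\lambda)]}$. The Bayes error is governed by the outcome for which the smaller of the two joint weights is largest. The next lemma is the classical Chernoff calculation with an added stability term.

**Lemma 3.1.** *Let $\lambda,\lambda'\in(0,\infty)^m$ satisfy $\max_l|\log(\lambda_l/\lambda'_l)|\le b$. Put*
$$\Psi(t)=t\kappa+(1-t)\kappa'+\sum_l\phi_t(\lambda_l,\lambda_l'),\qquad\Psi^*=\max_{0\le t\le1}\Psi(t).$$
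*For all $g,g'\ge0$,*
$$\max\{\kappa+\mathrm{KL}(g\|\lambda),\ \kappa'+\mathrm{KL}(g'\|\lambda')\}\ge\Psi^*-\tfrac b4\|g-g'\|_1.$$
*Equality holds at some $g=g'=g^*$ with $\|g^*\|_1\le\max\{\|\lambda\|_1,\|\lambda'\|_1\}$.*

*Proof.* Let $t$ maximize $\Psi$. Put $f_l=\log(\lambda_l/\lambda_l')$ and $g^*_l=\lambda_l^t(\lambda_l')^{1-t}$. Then
$$\begin{aligned}\mathrm{KL}(g\|\lambda)&=\mathrm{KL}(g\|g^*)-(1-t)\langle f,g\rangle+\|\lambda\|_1-\|g^*\|_1,\\ \mathrm{KL}(g'\|\lambda')&=\mathrm{KL}(g'\|g^*)+t\langle f,g'\rangle+\|\lambda'\|_1-\|g^*\|_1.\end{aligned}$$
The average of the two terms in the maximum, with weights $t$ and $1-t$, is therefore at least $\Psi^*+t(1-t)\langle f,g'-g\rangle$. This proves the inequality.

At $g=g'=g^*$ the average equals $\Psi^*$, and the first term minus the second equals $\Psi'(t)$. This derivative is zero if $0<t<1$, nonnegative if $t=1$, and nonpositive if $t=0$. In each case the maximum equals the average. The norm bound is the AM–GM inequality. ∎

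For types with $J(x),J(y)<\infty$, define
$$\Gamma(x,y)=\max_{0\le t\le1}\Big\{tJ(x)+(1-t)J(y)+\int\phi_t\big(W(x,s),W(y,s)\big)F(ds)\Big\},\qquad E_*=\inf_{c(x)\ne c(y)}\Gamma(x,y). \tag{3}$$
Then $\Gamma$ is symmetric, $\Gamma(x,y)\ge\max\{J(x),J(y)\}$, $\Gamma(x,x)=J(x)$ and $E_*<\infty$.

**Definition 3.1.** Two types in $\{J<u\}$ are in the same *class at level $u$* if they are joined by a finite chain whose consecutive members satisfy $\Gamma<u$. The model is *cohesive at level $u$* if any two types in $\{J<u\}$ with the same label are in the same class.

For $0<u\le E_*$, no class contains two labels. Cohesion then says that there are exactly $k$ classes. Informally, no part of a community is as well separated from the rest of it as the communities are from each other.

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $0\le s<u$.*

*(a) There is $\zeta>0$ such that any two types in $\{J\le s\}$ within distance $\zeta$ satisfy $\Gamma\le(s+u)/2$.*

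*(b) If the model is cohesive at level $u\le E_*$, there is $s'\in[s,u)$ such that any two types in $\{J\le s\}$ with the same label are joined by a chain along which $\Gamma\le s'$.*

*(c) If all sublevel sets of $J$ within each community are connected, the model is cohesive at every level.*

*Proof.* Part (a) follows from $0\le\phi_t(\alpha,\beta)\le|\alpha-\beta|$ and the uniform continuity of $W$ on $\{J\le s\}\times\operatorname{supp}F$. For (b), take a finite $\zeta$-net of $\{J\le s\}$ and fix a chain between each two net points with the same label. Let $s'$ be the maximum of $(s+u)/2$ and the finitely many values of $\Gamma$ along these chains. For (c), any two points of a connected set are joined within it by a chain with steps shorter than $\zeta$, and (a) applies. ∎

### 3.4 Rates of convergence

**Upper bounds.** Let $\hat\sigma$ be the output of Algorithms 1 and 2. The following is our main result.

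**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold.*

*(i) If the model is cohesive at a level $u$ with $0<u\le\min\{E_*,L\}$, then for every $\epsilon>0$,*
$$\mathbb P\{\ell(\sigma,\hat\sigma)\le e^{-(u-\epsilon)\Delta}\}\to1.$$

*(ii) Suppose that $L<E_*$, that the model is cohesive at level $L$, and that every type with $J=L$ is a limit of types with $J<L$. Then $\mathbb P\{\ell(\sigma,\hat\sigma)=0\}\to1$.*

The proof only uses that the types are independent with average law $F_n$. It therefore also covers deterministic labels, as in [15].

**Lower bounds.** Knowledge of the model does not improve the exponent.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $E_*<L$. For every $\epsilon>0$ and every sequence of estimators $\tilde\sigma$, which may depend on the model,*
$$\mathbb P\{\ell(\sigma,\tilde\sigma)\ge e^{-(E_*+\epsilon)\Delta}\}\to1.$$

So if Assumptions 3.1–3.3 hold and the model is cohesive at level $E_*<L$, then
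$$-\Delta^{-1}\log\ell(\sigma,\hat\sigma)\to E_*\quad\text{in probability,}$$
and no estimator does better. The next theorem shows that no other algorithm could remove the cohesion hypothesis from Theorem 3.1(i).

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.3 hold, that $0<u\le\min\{E_*,L\}$, and that the model is not cohesive at level $u$. Then there is $u_0<u$ with the following property. For every $u_1\in(u_0,u)$ there is a second model that satisfies Assumptions 3.1–3.3, has the same law of $A$, and has exponent $E_*'\ge u_1$, such that every sequence of estimators obeys*
$$\mathbb P\{\ell(\sigma,\tilde\sigma)\ge e^{-u_0\Delta}\}+\mathbb P\{\ell(\sigma',\tilde\sigma)\ge e^{-u_0\Delta}\}\ge1-o(1).$$
*Here $\sigma'$ denotes the labels in the second model.*

**An oracle inequality.** The last result mentions neither rate functions nor cohesion. Fix a dimension and a constant $M$. Let $\mathcal P_n$ consist of all models of the following form:

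- the labels are i.i.d., and each label has probability at least $1/M$;
- given the labels, the positions $z_i$ are independent, with an arbitrary log-concave law on the unit ball for each community;
- $\operatorname{logit}P_{ij}=\log(\Delta/n)+\log W(z_i,z_j)$, where $W$ is any positive semidefinite $M$-Lipschitz kernel with values in $[1/M,M]$.

For $\mathcal M\in\mathcal P_n$, let $\mathcal R(\mathcal M)=\inf_{\tilde\sigma}\mathbb E_{\mathcal M}\,\ell(\sigma,\tilde\sigma)$ be the Bayes risk when $\mathcal M$ is known.

**Theorem 3.4.** *If $\Delta\to\infty$ and $\Delta=O(\log n)$, then for every $\epsilon>0$,*
$$\sup_{\mathcal M\in\mathcal P_n}\mathbb P_{\mathcal M}\Big\{\ell(\sigma,\hat\sigma)>e^{\epsilon\Delta}\Big(\mathcal R(\mathcal M)+\frac1n\Big)\Big\}\to0.$$

## 4 Examples

In each example below, Lemma 3.2(c) applies and the last condition of Theorem 3.1(ii) holds. The same algorithm therefore has the optimal exponent when $0<E_*<L$, and recovers every label when $E_*>L$. We write $\pi_a>0$ for the community proportions.

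**Latent eigenmodels.** Consider (1) with any $k$ and any symmetric $H$. Let $\alpha_i=\bar\alpha+\omega_i$ and $\Delta=ne^{2\bar\alpha}$. Suppose that $\omega_i$ is independent of $(\sigma_i,z_i)$ and has a fixed law whose support is a compact interval. In community $a$, let $z_i\sim N(\mu_a,\Sigma_{a,n})$ with $\Delta\Sigma_{a,n}\to\Sigma_a$. For the type $(a,\omega,z)$,
$$J=\tfrac12(z-\mu_a)^\top\Sigma_a^{+}(z-\mu_a)$$
if $z-\mu_a$ is in the range of $\Sigma_a$, and $J=\infty$ otherwise. Here $\Sigma_a^+$ is the pseudoinverse. The integral in (3) equals
$$\mathbb E[e^{\omega_1}]\sum_{b=1}^k\pi_b\,\phi_t\big(e^{\omega+z^\top H\mu_b},\,e^{\omega'+z'^\top H\mu_b}\big).$$
Assumption 3.2 holds with $w=\exp(\omega+\|H\|_2\|z\|_2^2/2)$. Assumption 3.3 holds whenever $E_*>0$: two types as in its hypothesis have $\Gamma=0$, hence the same label, and then the same $\omega$. The setting of [15], restricted to such $\omega_i$ and to $\Delta=O(\log n)$, is the mirror-symmetric case of this example, after passing to a subsequence.

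**Clusters of arbitrary shape.** Consider the latent distance model of [17], with $\operatorname{logit}P_{ij}=\log(\Delta/n)-\|z_i-z_j\|_2$. Its limiting kernel is positive semidefinite. In community $a$, let $z_i$ be a draw from a fixed law with compact connected support $S_a$, plus independent $N(0,\gamma_aI/\Delta)$ noise. Then $J=\operatorname{dist}(z,S_a)^2/(2\gamma_a)$. The sets $S_a$ may be points, curves or interlocking rings, and the noise levels may differ.

**Fixed type distributions.** Let $F_n=F$ and $W_n=W$, with $W$ bounded, and suppose that each community has compact connected support. Then $J$ is zero on the support and infinite elsewhere, so Assumption 3.3 is automatic. This includes degree-corrected blockmodels whose degree parameters fill a compact interval of positive numbers. With one type per community, it gives back the threshold of [1, 2] and the rate of [24] for blockmodels with positive entries.

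## 5 Discussions

We have shown that, at the level of error exponents, nothing is gained by knowing the latent space, the link function or the latent distributions, provided that the communities are cohesive.

The results have several limits. They are asymptotic and hold in probability. Exact ties between count vectors are convenient for the proofs, but a practical version would have to smooth the histogram, and we report no experiments. Assumption 3.1 excludes degree parameters with a fixed unbounded law, and Assumption 3.2 excludes kernels that vanish or jump. Finally, all rates are measured on the scale $\Delta$. We say nothing about the optimal error when it is $e^{-o(\Delta)}$, as in (1) with $\Delta\tau^2\to\infty$, a regime that [15] partly covers.

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
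2. E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729, 2015.
3. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.
4. K. Avrachenkov, L. S. Sibemberg and A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.
5. K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NeurIPS*, 2010.
6. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
7. M. Dreveton, A. Gözeten, M. Grossglauser and P. Thiran. Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. *COLT*, 2024.
8. M. Dreveton, E. S. Liu, M. Grossglauser and P. Thiran. Optimal graph clustering without edge density signals. *NeurIPS*, 2025.
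9. J. Eldridge, M. Belkin and Y. Wang. Graphons, mergeons, and so on! *NeurIPS*, 2016.
10. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
11. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
12. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
13. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR* 18, 2017.
14. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.
15. F. Gao, Z. Ma and H. Yuan. Community detection in sparse latent space models. *JMLR* 23(322), 2022. arXiv:2008.01375.
16. J. Gaudio and A. Jin. Exact recovery in the geometric SBM. arXiv:2512.22773, 2025.
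17. M. S. Handcock, A. E. Raftery and J. M. Tantrum. Model-based clustering for social networks. *J. R. Stat. Soc. A* 170, 2007.
18. J. A. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.* 76, 1981.
19. P. D. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. *NeurIPS* 20, 2008.
20. S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979, 2023.
21. B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
22. L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer, 2010.
23. I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.* 43, 2015.
24. S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.
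25. A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.

## A Preliminaries

**Constants.** Let $K=\{J\le E_*+1\}$, which is compact. Fix $B\ge2$ such that $2/B\le W\le B/2$ on $K\times K$ and $w\le B/2$ on $K$. Put $T=3B+E_*$. In each proof we fix a small $\delta\in(0,1/4)$ and then let $n\to\infty$. The letter $C$ denotes constants that depend on neither $\delta$ nor $n$.

By compactness and Assumption 3.2, there is $\zeta>0$ with the following property for all large $n$. If $x,y\in K$, $d(x',x)\le2\zeta$ and $d(y',y)\le2\zeta$, then
$$c(x')=c(x),\quad w(x')\le B,\quad W_n(x',y')=e^{\pm\delta/2}W(x,y),\quad W(x',y')=e^{\pm\delta/2}W(x,y). \tag{4}$$
These kernel values lie in $[1/B,B]$. Note also that $\phi_t$ is homogeneous of degree one, and Lipschitz on $[1/(2B),B]^2$ uniformly in $t$.

**A finite net.** Cover $K$ by finitely many open balls of radius $\zeta$ centred in $K$, and let $O$ be their union. In each corresponding closed ball choose a minimizer of $J$. Let $Z\subset K$ be the set of chosen points. For $x\in O$, let $z(x)$ be the point chosen for the first ball containing $x$. Then
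$$d(x,z(x))\le2\zeta,\qquad J(z(x))\le J(x),\qquad c(z(x))=c(x).$$
By (4), replacing an argument $x\in K$ of $\Gamma$ by $z(x)$ increases $\Gamma$ by at most $C\delta$ on $K\times K$. Call node $i$ *regular* if $x_i\in O$.

**The number of rounds.** The first step of the proof of Proposition B.1, with $\eta=1$, shows that $\bar d/\Delta\to\iint W\,dF\,dF>0$ in probability. So whp $R$ is one of two deterministic integers. By a union bound we may assume that $R$ is deterministic, with $10^R\asymp\sqrt\Delta$. Then $\eta\Delta\to\infty$, $5^R=o(\Delta)$ and $m\log\Delta\le4^R\log\Delta=o(\Delta)$.

**Typical events.** Assumptions 3.1 and 3.2, with the Markov and Chernoff inequalities, show that the following hold whp.

- (E1) At most $ne^{-(E_*+1/2)\Delta}$ nodes are irregular, and $\sum_jw(x_j)^2\le n\Delta$.
- (E2) For each $z\in Z$, at most $ne^{-(J(z)-\delta)\Delta}$ regular nodes have $z(x_i)=z$.
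- (E3) For each $z\in Z$ with $J(z)+\delta<L$, at least $ne^{-(J(z)+\delta)\Delta}$ nodes have $d(x_i,z)<\zeta$.
- (E4) Every node belongs to at most $2\eta n$ pilot pairs.

We work on these events in Appendices B and C.

**A lower tail bound.** Finner's inequality [11] concerns nonnegative functions $f_i$ of independent variables, where each variable enters at most two of the functions. It states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. Let $\xi_i$ be indicators with this dependence structure, and let $\nu=\sum_i\mathbb E\xi_i$. Taking $f_i=e^{-\xi_i}$ gives
$$\mathbb P\Big(\sum_i\xi_i\le\nu/4\Big)\le e^{\nu/4-(1-e^{-2})\nu/2}\le e^{-\nu/6}. \tag{5}$$
This applies when the edges are independent and $\xi_i$ depends only on the edges at node $i$.

## B Analysis of Algorithm 1

For $z\in Z$ define
$$\lambda_l(z)=\frac1n\sum_{j\in C_l,\ j\text{ regular}}W(z,x_j).$$
By (E1), at least half of each cell is regular. Hence
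$$\lambda_l(z)\ge\frac{5^{-R}}{2B},\qquad\|\lambda(z)\|_1\le B,\qquad\Big|\log\frac{\lambda_l(z)}{\lambda_l(z')}\Big|\le2\log B. \tag{6}$$
Let $\hat\Gamma(z,z')$ be the quantity $\Psi^*$ of Lemma 3.1 for the vectors $\lambda(z),\lambda(z')$, with $\kappa=J(z)$ and $\kappa'=J(z')$.

### B.1 The cells preserve the exponent

**Proposition B.1.** *For all $z,z'\in Z$, $\hat\Gamma(z,z')\to\Gamma(z,z')$ in probability.*

*Proof.* Let $W^\circ=W\mathbf 1_{O\times O}$. This function is bounded by $B$ and is continuous at every point of $K\times K$. Put $Q_{ij}=W^\circ(x_i,x_j)$ and $X=nA'/(\eta\Delta)$. The empirical law $\hat F$ of the types converges weakly to $F$ in probability.

**Step 1: The pilot graph approximates $Q$.** Weak convergence and Assumption 3.2 show that $W_n-W^\circ\to0$ in $F_n\otimes F_n$-probability. The envelope $w$ gives uniform integrability, so $\iint|W_n-W^\circ|\,dF_n\,dF_n\to0$. Therefore
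$$\|\mathbb E[X\mid x]-Q\|_{\infty\to1}=o_P(n^2).$$
Given the types and sign vectors $u,v$, the variable $u^\top A'v$ is a sum of independent terms bounded by 2. Its variance is at most $4\eta\sum_{i<j}P_{ij}=O_P(n\eta\Delta)$. Bernstein's inequality and a union bound over $4^n$ pairs give
$$\|A'-\mathbb E[A'\mid x]\|_{\infty\to1}=O_P(n\sqrt{\eta\Delta}+n)=o_P(n\eta\Delta).$$
Thus $e_n:=\|X-Q\|_{\infty\to1}=o_P(n^2)$.

**Step 2: Energy increment.** Let $\Pi_p$ be the projection after $p$ rounds, and put $Q_p=\Pi_pQ\Pi_p$. The map $Y\mapsto\Pi_pY\Pi_p$ does not increase $\|\cdot\|_{\infty\to1}$. So the vectors found in round $p+1$ satisfy
$$c_0\|Q-Q_p\|_{\infty\to1}-4e_n\le u^\top(Q-Q_p)v=u^\top(Q_{p+1}-Q_p)v\le n\|Q_{p+1}-Q_p\|_F.$$
The equality holds because $u$ and $v$ are constant on the new cells. The increments $Q_{p+1}-Q_p$ are orthogonal, and their squared norms sum to at most $B^2n^2$. Hence for some $p<R$, the matrix $Y=Q-Q_p$ satisfies
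$$\|Y\|_{\infty\to1}\le c_0^{-1}(Bn^2/\sqrt R+4e_n)=o_P(n^2).$$

**Step 3: Frobenius norm.** Fix $\epsilon>0$. Divide a neighbourhood of $\operatorname{supp}F$ into $q=q(\epsilon)$ sets, such that $W^\circ$ varies by at most $\epsilon$ on each product of two of them. Only $o_P(n)$ types lie outside this neighbourhood. So whp $Q$ is within $2\epsilon n$, in Frobenius norm, of a combination of $q^2$ indicators of rectangles with coefficients in $[0,B]$. Since $\|Y\|_F\le Bn$,
$$\|Y\|_F^2=\langle Q,Y\rangle\le Bq^2\|Y\|_{\infty\to1}+2\epsilon Bn^2.$$
As $\epsilon$ is arbitrary, $\|Y\|_F=o_P(n)$.

Let $\Pi$ be the projection for the final cells. The rows of $Q_p$ are constant on the cells of round $R$, and merging moves at most $(4/5)^Rn$ nodes. Hence
$$\|Q-Q\Pi\|_F^2\le\|Y\|_F^2+B^2(4/5)^Rn^2=o_P(n^2).$$

**Step 4: Rare types.** Fix $z\in Z$ and put $f_j=W^\circ(z,x_j)$. We claim that $\|f-\Pi f\|_2^2=o_P(n)$. It suffices to prove the deterministic version along any sequence of realizations with $\hat F\to F$ and $\|Q-Q\Pi\|_F=o(n)$.

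Draw a node $j$ uniformly, and then $j'$ uniformly from the cell of $j$. Let $\hat\nu$ be the law of $(x_j,x_{j'})$. Both of its marginals equal $\hat F$. So every subsequence has a further subsequence along which $\hat\nu$ converges weakly to a coupling $\nu$ of $F$ with itself. For any vector $v$,
$$\mathbb E(v_j-v_{j'})^2=2\|v-\Pi v\|_2^2/n.$$
Average this identity over the rows of $Q$ and pass to the limit. This gives
$$\iint\big(W(s,y)-W(s,y')\big)^2F(ds)\,\nu(dy,dy')=0.$$
By continuity and Assumption 3.3, $W(z,y)=W(z,y')$ for $\nu$-almost all $(y,y')$. The same identity with $v=f$ now proves the claim.

**Step 5: Conclusion.** Define $f'$ from $z'$ in the same way. For $j\in C_l$, we have $(\Pi f)_j=n\lambda_l(z)/|C_l|\in[1/(2B),B]$. Homogeneity, Step 4 and (E1) give, uniformly in $t$,
$$\sum_l\phi_t(\lambda_l(z),\lambda_l(z'))=\frac1n\sum_j\phi_t\big((\Pi f)_j,(\Pi f')_j\big)=\frac1n\sum_{j\text{ regular}}\phi_t(f_j,f_j')+o_P(1).$$
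The last average converges in probability to the integral in (3). The convergence is uniform in $t$ because these functions of $t$ are uniformly Lipschitz. ∎

### B.2 The histogram of count vectors

For $a\in[k]$ and $g\in[0,\infty)^m$ with $\|g\|_1\le T$, put
$$I_a(g)=\min_{z\in Z,\ c(z)=a}\{J(z)+\mathrm{KL}(g\|\lambda(z))\}.$$
Put $I_a(g)=\infty$ if $\|g\|_1>T$.

**Lemma B.2.** *There is a constant $C_*$, independent of $\delta$, such that for each fixed $s\in[0,E_*]$ the following hold whp.*

*(a) At most $ne^{-(s-C_*\delta)\Delta}$ nodes have $I_{\sigma_i}(N_i/\Delta)>s$.*

*(b) If $s+C_*\delta<L$, then every integer vector $v$ with $I_a(v/\Delta)\le s$ is the count vector of at least $ne^{-(s+C_*\delta)\Delta}$ nodes of community $a$.*

*Proof.* Condition on the types, the pilot pairs and $A'$. The cells are then fixed, and the edges on non-pilot pairs are independent with probabilities $P_{ij}$.

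Take $z\in Z$ and a node with $d(x_i,z)\le2\zeta$. Let $\mu_l$ be the conditional mean of $N_{il}$. By (4) and (E4),
$$\mu_l/\Delta=e^{\pm\delta}\lambda_l(z)\pm B\Big(2\eta+\frac1n+\frac1n\sum_{j\text{ irregular}}w(x_j)\Big).$$
The bracket is $o(5^{-R})$, by (E1) and the Cauchy–Schwarz inequality. So (6) gives $\mu_l=e^{\pm2\delta}\Delta\lambda_l(z)$, and in particular $\mu_l\ge1$. By (E1), we also have $\max_jP_{ij}\le p:=n^{-1/3}$.

Consider a sum of independent Bernoulli variables with total mean $\mu$ and success probabilities $p_j\le p$. It equals an integer $v$ with probability $\prod_j(1-p_j)$ times the elementary symmetric polynomial of degree $v$ in the odds $p_j/(1-p_j)$. For $vp\le\mu$, this probability lies between
$$e^{-\mu(1+p)}\frac{(\mu-vp)^v}{v!}\qquad\text{and}\qquad e^{-\mu}\frac{\mu^v}{(1-p)^v\,v!}.$$
The coordinates of $N_i$ are independent and $\Delta=O(\log n)$. So for integer vectors with $\|v\|_1\le T\Delta$, the probability of $N_i=v$ is $1+o(1)$ times the corresponding Poisson probability. Stirling's formula contributes $O(m\log\Delta)=o(\Delta)$ to the logarithm. Thus, uniformly over such $v$,
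$$\mathbb P(N_i=v)=\exp\{-\Delta[\mathrm{KL}(v/\Delta\|\lambda(z))\pm C\delta]\}. \tag{7}$$
There are at most $(T\Delta+1)^m=e^{o(\Delta)}$ such vectors. Moreover,
$$\mathbb P(\|N_i\|_1>T\Delta)\le\exp\{-T\Delta+(e-1)e^{2\delta}B\Delta\}\le e^{-E_*\Delta}.$$

For (a), consider a regular node with $z(x_i)=z$ and $I_{\sigma_i}(N_i/\Delta)>s$. Either $\|N_i\|_1>T\Delta$, or $\mathrm{KL}(N_i/\Delta\|\lambda(z))>s-J(z)$. This has probability at most $e^{-E_*\Delta}+e^{-(s-J(z)-C\delta)\Delta}$. By (E2), the expected number of such regular nodes is at most $ne^{-(s-C\delta)\Delta}$. Markov's inequality and (E1) prove (a).

For (b), let $z$ attain the minimum in $I_a(v/\Delta)$. By (E3) and (7), the expected number of nodes with $d(x_i,z)<\zeta$ and $N_i=v$ is at least $ne^{-(s+C\delta)\Delta}$. Take $C_*\ge C+1$. Then this lower bound exceeds $e^{\delta\Delta}$ for large $n$. Apply (5) and a union bound over $a$ and $v$. ∎

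## C Proof of Theorem 3.1

By Proposition B.1, we may assume that $|\hat\Gamma-\Gamma|\le\delta$ on $Z\times Z$. Lemma 3.1 and (6) then give
$$\max\{I_a(g),I_b(g')\}\ge E_*-\delta-\tfrac12(\log B)\|g-g'\|_1\qquad(a\ne b). \tag{8}$$

**Lemma C.1.** *Suppose that the model is cohesive at level $u\le\min\{E_*,L\}$, and let $0<s<u$. For all small enough $\delta$ there is $h_0\in[n]$ such that the following hold whp.*

*(a) For each $a$, every vector $\lfloor\Delta g\rfloor$ with $I_a(g)\le s$ is the count vector of at least $h_0$ nodes of community $a$. All nodes with these count vectors lie in one component of $\mathcal G_{h_0,m}$.*

*(b) These $k$ components are distinct.*

*Proof.* Take $s'$ from Lemma 3.2(b). It does not depend on $\delta$. Fix $s'<s_1<s_2<s_3<u$, and put $h_0=\lceil ne^{-s_2\Delta}\rceil$.

(a) Let $I_a(g)\le s$ and $I_a(g')\le s$, with minimizers $z$ and $z'$. Then $J(z),J(z')\le s$, so $z$ and $z'$ are joined by a chain along which $\Gamma\le s'$. All its members lie in $K$ and have label $a$, because $s'<E_*$. Replace each interior member $x$ by $z(x)$. This gives a chain $z=z_0,\dots,z_q=z'$ in $Z$, with label $a$, such that
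$$\hat\Gamma(z_{p-1},z_p)\le s'+C\delta.$$
Let $g_p^*$ be the point given by Lemma 3.1 for the pair $(z_{p-1},z_p)$. Consider the polygonal path through
$$g,\ \lambda(z_0),\ g_1^*,\ \lambda(z_1),\ \dots,\ g_q^*,\ \lambda(z_q),\ g'.$$
Each segment has some $\lambda(z_p)$ as an endpoint. The convex function $J(z_p)+\mathrm{KL}(\cdot\|\lambda(z_p))$ is at most $s'+C\delta$ at both endpoints of that segment, and both have $\ell_1$ norm at most $T$. So $I_a\le s'+C\delta$ along the whole path.

Now round the path down to the lattice with spacing $1/\Delta$. By (6), rounding changes each divergence by $O(m\log\Delta/\Delta)=o(1)$. For small $\delta$, every rounded point thus has $I_a\le s_1$, and also $s_1+C_*\delta<s_2$. By Lemma B.2(b), each corresponding integer vector is the count vector of at least $h_0$ nodes of community $a$.

If the path is sampled finely enough, consecutive integer vectors differ by at most one in each coordinate. They therefore give a path in $\mathcal G_{h_0,m}$ from the nodes with count vector $\lfloor\Delta g\rfloor$ to those with count vector $\lfloor\Delta g'\rfloor$.

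(b) For small $\delta$ we have $s_3-C_*\delta>s_2$. By Lemma B.2(a), fewer than $h_0$ nodes have $I_{\sigma_i}(N_i/\Delta)>s_3$. So every vertex $i$ of $\mathcal G_{h_0,m}$ satisfies $I_b(N_i/\Delta)\le s_3$ for some $b$. Take $\delta<E_*-s_3$. Since $m/\Delta\to0$, (8) shows that this $b$ is unique and is the same for adjacent vertices. It equals $a$ on the component found in (a). ∎

### C.1 Proof of part (i)

We may assume that $\epsilon<u$. Apply Lemma C.1 with $s=u-\epsilon/2$ and $C_*\delta<\epsilon/2$. Call node $i$ *good* if $I_{\sigma_i}(N_i/\Delta)\le s$. By Lemma B.2(a), the number of nodes that are not good is at most
$$ne^{-(u-\epsilon)\Delta}<n/R.$$
Every community has order $n$ good nodes, and $R\to\infty$. Lemma C.1 therefore shows that $(h_0,m)$ is feasible.

It follows that $\hat h\le h_0$, so $\mathcal G_{\hat h,\hat r}$ contains $\mathcal G_{h_0,m}$. Hence the good nodes of each community lie in a single component of $\mathcal G_{\hat h,\hat r}$. Every large component contains a good node, and there are at least $k$ large components. So there are exactly $k$, and each contains the good nodes of exactly one community. Up to a permutation, $\hat\sigma$ is correct on all good nodes. ∎

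### C.2 Proof of part (ii)

Put
$$\beta=\min\Big\{1,\frac{E_*-L}{4\log B}\Big\},\qquad\kappa_0=\frac{\beta^2}{16T},\qquad\theta=\frac\beta{2T}.$$
For $0<\gamma<\min\{1,L\}$, let $O_\gamma$ be the set of $x\in K$ for which some $x'$ satisfies
$$c(x')=c(x),\qquad J(x')\le L-\gamma,\qquad\max_{y\in K}|W(x,y)-W(x',y)|<\beta/4. \tag{9}$$
These sets are open in $K$ and increase as $\gamma$ decreases. By hypothesis, their union contains $\{J\le L\}$. The compact sets $\{J\le L+\gamma\}\setminus O_\gamma$ are thus nested with empty intersection, so one of them is empty. Fix this $\gamma$, and put $s=L-\min\{\gamma,\theta\kappa_0/2\}$. None of these constants depends on $\delta$, which we now take small.

Apply Lemma B.2(a) at level $L+2C_*\delta$. Its bound tends to zero, so whp every node satisfies
$$I_{\sigma_i}(N_i/\Delta)\le L+2C_*\delta.$$
By (8), nodes in different communities then have $\|N_i-N_j\|_1\ge4\beta\Delta$.

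Next we show that for each node $i$, with $a=\sigma_i$ and $g=N_i/\Delta$, there is $g'$ such that
$$\|g-g'\|_1\le\beta,\qquad I_a(g')\le s. \tag{10}$$
Let $z$ attain the minimum in $I_a(g)$.

**Case 1: $\mathrm{KL}(g\|\lambda(z))>\kappa_0$.** Take $g'=(1-\theta)g+\theta\lambda(z)$. Then $\|g-g'\|_1\le2T\theta=\beta$. By convexity, $I_a(g')\le L+2C_*\delta-\theta\kappa_0\le s$.

**Case 2: $\mathrm{KL}(g\|\lambda(z))\le\kappa_0$.** For vectors with $\ell_1$ norm at most $T$,
$$\mathrm{KL}(g\|\lambda)\ge\sum_l\big(\sqrt{g_l}-\sqrt{\lambda_l}\big)^2\ge\frac{\|g-\lambda\|_1^2}{4T}.$$
So $\|g-\lambda(z)\|_1\le\beta/2$. Since $J(z)\le L+\gamma$, there is $x'$ as in (9) for $x=z$. Take $g'=\lambda(z(x'))$. Then $I_a(g')\le L-\gamma\le s$, and (4) gives $\|\lambda(z)-g'\|_1\le\beta/4+C\delta\le\beta/2$.

This proves (10). Now apply Lemma C.1 with $u=L$. Every node of community $a$ is within $\ell_1$ distance $\beta\Delta+m$ of the component found there for community $a$. With $r_0=\lceil2\beta\Delta\rceil$, the components of $\mathcal G_{1,r_0}$ are therefore exactly the communities.

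It follows that $\hat h=1$ and $\hat r\ge r_0$. The components of $\mathcal G_{1,\hat r}$ are unions of communities, and there are at least $k$ of them. Hence they are the communities. ∎

## D Proofs of Theorems 3.2, 3.3 and 3.4

### D.1 Proof of Theorem 3.2

We exhibit many nodes whose labels remain uncertain after all other types are revealed. The symbols $\lambda$ and $C_l$ are defined anew in this proof.

**Step 1: A hard pair of types.** Choose $x,y$ with $c(x)\ne c(y)$ and $\Gamma(x,y)\le E_*+\delta$. Both lie in $K$. Let $U_x$ and $U_y$ be the open balls of radius $\zeta$ around them. Since $J$ is lower semicontinuous, we may decrease $\zeta$ so that for large $n$,
$$F_n(U_z)=e^{-(J(z)\pm2\delta)\Delta},\qquad z\in\{x,y\}. \tag{11}$$

Cover $\operatorname{supp}F$ by finitely many balls of radius less than $\zeta$ with $F$-null boundaries. Make them disjoint and discard the null pieces. This gives sets $V_1,\dots,V_q$ with $F_n(V_l)\to F(V_l)>0$ and $\sum_lF(V_l)=1$. Pick $s_l\in V_l\cap\operatorname{supp}F$, and put $\lambda_l(z)=F(V_l)W(z,s_l)$.

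By (4), $\sum_l\phi_t(\lambda_l(x),\lambda_l(y))$ is within $C\delta$ of the integral in (3). Lemma 3.1 therefore gives a vector $g$ with $\|g\|_1\le B$ and
$$\rho_z:=J(z)+\mathrm{KL}(g\|\lambda(z))\le E_*+C\delta,\qquad z\in\{x,y\}.$$
We may assume that $\rho_x\le\rho_y$. We take $\delta$ so small that every exponent of the form $E_*+C\delta$ in this proof is below $\min\{L,E_*+\epsilon\}$.

**Step 2: Ambiguous nodes.** Put $n_0=\lceil n/\Delta\rceil$, $C_l=\{j>n_0:x_j\in V_l\}$ and $v=\lfloor\Delta g\rfloor$. Let $\mathcal S$ be the set of nodes $i\le n_0$ that have $x_i\in U_x\cup U_y$, exactly $v_l$ neighbours in each $C_l$, and no other neighbours.

Put $\tilde w_j=\max\{w(x_j),B\}$. Let $\mathcal E$ be the event that
$$|C_l|=e^{\pm\delta}F(V_l)n\ \text{ for all }l,\qquad\sum_{j\notin\cup_lC_l}\tilde w_j\le\delta n,\qquad\max_j\tilde w_j\le\sqrt{n\Delta}.$$
Only $o_P(n)$ nodes lie outside the cells, and $\sum_j\tilde w_j^2=O_P(n)$. So $\mathcal E$ holds whp, by the Cauchy–Schwarz inequality. The event is unaffected if the types of nodes $i\le n_0$ are moved within $U_x\cup U_y$.

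On $\mathcal E$, consider a node $i\le n_0$ with $x_i\in U_z$. Let $\mathcal N$ consist of $v_l$ nodes from each $C_l$. By (4) and the bound $P_{ij}\le\Delta B\tilde w_j/n$,
$$\prod_{j\in\mathcal N}P_{ij}\prod_{j\notin\mathcal N\cup\{i\}}(1-P_{ij})=e^{-\Delta\|\lambda(z)\|_1\pm C\delta\Delta}\prod_l\Big(\frac{\Delta W(z,s_l)}n\Big)^{v_l}.$$
The number of such sets $\mathcal N$ is
$$\Xi=\prod_l\binom{|C_l|}{v_l}=e^{\pm C\delta\Delta}\prod_l\frac{(nF(V_l))^{v_l}}{v_l!}.$$
By Stirling's formula, the probability that node $i$ has neighbourhood exactly $\mathcal N$, given all types, is
$$\Xi^{-1}\exp\{-\Delta[\mathrm{KL}(g\|\lambda(z))\pm C\delta]\}. \tag{12}$$

Whp at least $n_0F_n(U_x)/2$ of the first $n_0$ types lie in $U_x$. Sum (12) over $\mathcal N$, and apply (5) conditionally on the types. Together with (11), this gives
$$|\mathcal S|\ge ne^{-(\rho_x+C\delta)\Delta}\quad\text{whp}. \tag{13}$$

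**Step 3: The posterior.** Reveal $A$, the set $\mathcal S$, all types outside $\mathcal S$, and any randomness used by the estimator. This determines $\tilde\sigma$, and whether $\mathcal E$ and (13) hold. Assume that they do.

The remaining types have a conditional density proportional to $\mathbb P(A\mid x_1,\dots,x_n)$, with respect to the product of copies of $F_n$ restricted to $U_x\cup U_y$. The type $x_i$ enters this density only through the factor estimated in (12). That estimate holds for all values of the other remaining types. By (11) and (12), given those other types, each of the labels $c(x)$ and $c(y)$ has conditional probability at least
$$p=e^{-(\rho_y-\rho_x+C\delta)\Delta}.$$

Fix a permutation $\pi$, and reveal the labels in $\mathcal S$ one at a time. At each step, $\tilde\sigma_i\ne\pi(\sigma_i)$ has conditional probability at least $p$. So the number of mistakes stochastically dominates $\mathrm{Bin}(|\mathcal S|,p)$. The mean of this binomial is at least $ne^{-(E_*+C\delta)\Delta}$, which tends to infinity. Whp the binomial is at least half its mean. A union bound over the $k!$ permutations finishes the proof. ∎

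### D.2 Proof of Theorem 3.3

Some community $a$ contains at least two classes at level $u$. Take $y_0\in\operatorname{supp}F$ with label $a$. Take $y_1$ with label $a$ and $J(y_1)<u$ in a different class. Fix $u_0\in(J(y_1),u)$, and let $u_1\in(u_0,u)$.

Let $K_1$ be the part of $\{J\le u_1\}$ in the class of $y_1$, and let $K_0$ be the rest of $\{J\le u_1\}$. By Lemma 3.2(a), these sets are at positive distance. Hence
$$\psi(x)=u\,\frac{d(x,K_0)-d(x,K_1)}{d(x,K_0)+d(x,K_1)}$$
is bounded and continuous. It equals $u$ on $K_1$ and $-u$ on $K_0$.

Give each node of type $x$ an independent mark $\xi\in\{0,1\}$, with $\mathbb P(\xi=1\mid x)=1/(1+e^{-\Delta\psi(x)})$. Fix $b\ne a$. The second model has types $(x,\xi)$, with label $b$ if $\xi=1$ and label $c(x)$ otherwise. Its kernel ignores the marks, so the two models are defined together with the same $A$.

By Varadhan's lemma [6, Section 4.3], the new types satisfy the large deviation principle with
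$$J'(x,1)=J(x)+\max\{-\psi(x),0\},\qquad J'(x,0)=J(x)+\max\{\psi(x),0\}.$$
Their law converges to the image of $F$ under $x\mapsto(x,\mathbf 1_{K_1}(x))$. Every community has positive limiting mass, because $K_1$ has label $a$ and $y_0\in K_0$. Assumptions 3.2 and 3.3 are inherited.

Suppose that two new types $(x,\xi)$ and $(y,\xi')$ have $\Gamma'\le u_1$. Then both have $J'\le u_1<u$. This forces $x,y\in K_0\cup K_1$, $\xi=\mathbf 1_{K_1}(x)$ and $\xi'=\mathbf 1_{K_1}(y)$. Also $\Gamma(x,y)\le u_1$, so $x$ and $y$ are in the same class. They therefore have the same old label and the same mark, and hence the same new label. This proves $E_*'\ge u_1$.

Finally, $J'(y_0,0)=0$ and $J'(y_1,1)<u_0<L$. So whp at least $2ne^{-u_0\Delta}$ nodes have $(\sigma_i,\sigma_i')=(a,a)$, and at least that many have $(\sigma_i,\sigma_i')=(a,b)$. Every permutation of the labels mismatches one of these two groups entirely. Thus $\ell(\sigma,\sigma')\ge2e^{-u_0\Delta}$ whp, and the claim follows from the triangle inequality for $\ell$. ∎

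### D.3 Proof of Theorem 3.4

Suppose that the claim fails along a sequence of models $\mathcal M_n$. The space of types (label, position) is compact. Pass to a subsequence along which $(\log n)/\Delta\to L$, Assumption 3.1 holds, and the kernels converge uniformly. The last property is available by the Arzelà–Ascoli theorem. Then Assumption 3.2 holds with constant $w$. Assumption 3.3 holds because the limiting kernel is positive semidefinite. All the preceding proofs apply along subsequences.

A log-concave law $\nu$ satisfies
$$\nu(U_{tz+(1-t)z'})\ge\nu(U_z)^t\,\nu(U_{z'})^{1-t},$$
where $U_z$ is the ball of a fixed radius around $z$. Take logarithms, divide by $\Delta$, let $n\to\infty$, and then let the radius tend to zero. This shows that $J$ is convex within each community. By Lemma 3.2(c), the model is cohesive at every level.

Put $u=\min\{E_*,L\}$. Then whp
$$\ell(\sigma,\hat\sigma)\le e^{-(u-\epsilon/2)\Delta},$$
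by Theorem 3.1(i) if $u>0$, and trivially if $u=0$. If $E_*<L$, Theorem 3.2 gives $\mathcal R(\mathcal M_n)\ge e^{-(u+\epsilon/2)\Delta}$ for large $n$. If $E_*\ge L$, then $1/n\ge e^{-(u+\epsilon/2)\Delta}$ for large $n$. In both cases
$$\ell(\sigma,\hat\sigma)\le e^{\epsilon\Delta}\big(\mathcal R(\mathcal M_n)+1/n\big)\quad\text{whp},$$
which contradicts the choice of $\mathcal M_n$. ∎
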